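\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathbf G}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title[Trees from Three Weighted Shapley Values]{Reconstructing Phylogenetic Trees from Three Weighted Shapley Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Shapley value of a phylogenetic tree divides its diversity among its species, and it is known not to determine the tree. We show that three suitably weighted Shapley values do. For almost every pair of weightings of $n$ species, the ordinary Shapley value and the two weighted values determine the topology and edge weights of every rooted tree. For unrooted trees almost every triple of weightings works, and when $n$ is prime one value may again be the ordinary one. For ultrametric trees almost every pair works. For $n\ge7$ these numbers cannot be lowered by using continuous indices of any other kind, if unresolved trees are included. Finally, for any fixed rooted tree and random weightings, an algorithm with $O(n^2)$ arithmetic operations recovers the tree with high probability, even with errors that are inverse polynomial relative to its shortest internal edge.
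\end{abstract}

\maketitle

\section{Introduction}

The \emph{Shapley value} \cite{Shap53} of a cooperative game pays each player her expected marginal contribution when the players arrive in a uniformly random order. Haake, Kashiwada and Su \cite{HKS08} applied it to the game in which the players are the leaves of a phylogenetic tree and a coalition is worth the total weight of the subtree it spans. On rooted trees this value equals the Fair Proportion index \cite{FuJi15}, which has been used to set conservation priorities \cite{Isaa07}.

Haake, Kashiwada and Su give as a primary motivation the hope of reconstructing trees by game-theoretic means, and they ask whether the \emph{Shapley map} on the space of trees can serve this purpose. The known answers are negative. They showed themselves that the value does not determine the edge weights of a known topology, and Wicke and Fischer \cite{WiFi19} showed that it does not determine the topology.

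We obtain a positive answer by letting species arrive at unequal rates, as they do when individuals are sampled from a community in which some species are more abundant than others. Each vector of abundances gives a \emph{weighted Shapley value}. We determine how many such values are needed to identify a tree.

\begin{itemize}
\item \emph{Three values suffice.} For almost every pair of abundance vectors, their two values and the ordinary Shapley value distinguish all rooted trees on $n$ leaves, including their edge weights. For unrooted trees almost every triple works, and the ordinary value can be one of the three when $n$ is prime (Theorem~\ref{thm:three}).
\item \emph{Two suffice under a molecular clock.} Almost every pair of abundance vectors distinguishes all ultrametric trees (Theorem~\ref{thm:clock}).
\item \emph{No continuous indices do better.} A continuous injective encoding of all unrooted trees, resolved or not, needs at least $3n-6$ real numbers. For $n\ge7$, two numbers per species are too few for rooted or unrooted trees, and one is too few for ultrametric trees (Theorem~\ref{thm:lower}).
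\item \emph{Reconstruction is efficient.} For a fixed rooted tree and two random abundance vectors, $O(n^2)$ arithmetic operations recover the tree from its three values with high probability. The values need only be known to within an inverse polynomial fraction of the shortest internal edge (Theorem~\ref{thm:alg}).
\end{itemize}

In the first two statements a single choice of abundances serves for all trees. The edge weights need not be in general position.

The linear algebra of diversity indices is developed in \cite{WiSt20,MSW24}, and \cite{WiMo26} is a recent survey. The closest positive results on reconstruction use other data. Pachter and Speyer \cite{PaSp04} recover a tree from the diversities of all its $m$-leaf subsets when $n\ge2m-1$. Evans and Lanoue \cite{EvLa18} recover the isomorphism type, within several classes of trees, from the joint distribution of the diversities along a random order. Linearly many pairwise distances can determine a binary tree \cite{DHS12}, but the pairs are chosen to suit the tree. Our data consist of $3n$ expectations that are specified before the tree is seen. Our proofs use the Haar-like vectors of a tree (see Gorman and Lladser \cite{GoLl23}) and an inequality from rigidity theory \cite{LoYe82,Bern22,ADT25}.

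The next section defines the games and values, and Section~\ref{sec:examples} looks at small trees. We then study the null space of the Shapley transformation for two topologies at once, and deduce that three values suffice. The remaining sections treat ultrametric trees, the lower bound and the algorithm.

\section{Phylogenetic Trees and Weighted Shapley Values}

\subsection{Phylogenetic trees}

Let $N=\{1,\dots,n\}$ be the set of species. Two subsets of $N$ are \emph{compatible} if they are disjoint or one contains the other. A \emph{hierarchy} is a family of pairwise compatible nonempty subsets, called \emph{clusters}, that includes $N$ and all singletons. Every hierarchy extends to a \emph{binary} one, in which each non-singleton cluster is the disjoint union of two clusters. Binary hierarchies are exactly the maximal ones. See \cite{SeSt03} for these facts and the correspondences below.

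An edge of a rooted tree is identified with the set of leaves below it. Thus a \emph{rooted tree} is a vector $\alpha=(\alpha_C)$ of nonnegative edge weights, indexed by the nonempty subsets of $N$, whose support lies in a hierarchy. Edges of weight zero are regarded as contracted, so $\alpha$ records both the topology and the weights. We allow a \emph{stem} of weight $\alpha_N$ above the first branch point. The edges with $1<|C|<n$ are \emph{internal}. The tree is \emph{ultrametric} if its height $\sum_{C\ni i}\alpha_C$ is the same for all leaves $i$.

Similarly, an \emph{unrooted tree} is a vector of nonnegative weights on the splits $A|B$ of $N$ such that any two splits in the support have a pair of disjoint sides. If we name each split by its side not containing $n$, an unrooted tree on $N$ becomes a rooted tree on $N'=N\setminus\{n\}$, whose stem is the leaf edge of $n$.

In each case the set of trees inherits a topology from the Euclidean space of weight vectors. This is the tree space of Billera, Holmes and Vogtmann \cite{BHV01}, with leaf weights included.

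\subsection{Tree games}

For nonempty $C\subseteq N$, let $u_C(S)$ be $1$ if the coalition $S$ meets $C$ and $0$ otherwise. The games of a rooted and of an unrooted tree are, respectively,
\[
\sum_C\alpha_C\,u_C
\qquad\text{and}\qquad
\sum_{A|B}\alpha_{A|B}\,(u_A+u_B-u_N).
\]
The first assigns to $S$ the weight of the subtree joining $S$ to the root. The second assigns the weight of the subtree spanned by $S$, and is the game of \cite{HKS08}.

\subsection{Weighted Shapley values}

An \emph{abundance vector} is a vector $\lambda\in\R^n$ with positive entries. For any vector $x$ we write $x(C)=\sum_{i\in C}x_i$. We write $\one_C$ for the indicator vector of $C$, and $\one=\one_N$.

\begin{defn}
Draw the species one at a time without replacement, with probabilities proportional to $\lambda$. The \emph{weighted Shapley value} $\varphi^\lambda_i$ is the expected increase in the worth of the set of drawn species when $i$ is drawn.
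\end{defn}

This is the dual form of the weighted value studied by Kalai and Samet \cite{KaSa87}, and $\varphi^{\one}$ is the ordinary Shapley value. For abundance weighting of the Fair Proportion index, compare \cite{Cado10}.

A species $i\in C$ is the first member of $C$ to be drawn with probability $\lambda_i/\lambda(C)$. So for a rooted tree
\begin{equation}\label{E:rooted}
\varphi_i^\lambda(\alpha)=\lambda_i\sum_{C\ni i}\frac{\alpha_C}{\lambda(C)},
\end{equation}
and for an unrooted tree, with each split written so that $i\in A$,
\begin{equation}\label{E:unrooted}
\varphi_i^\lambda(\alpha)=\lambda_i\sum_{A|B}\alpha_{A|B}\Bigl(\frac1{\lambda(A)}-\frac1{\lambda(N)}\Bigr).
\end{equation}
For $\lambda=\one$ the coefficient in \eqref{E:unrooted} is $|B|/(n|A|)$, the split count formula of \cite{HKS08}.

A list of values \emph{determines} the trees of a class if distinct trees in the class give distinct lists. A statement holds for \emph{almost every} choice of parameters if it holds outside the zero set of a nonzero polynomial.

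\section{Examples and Motivation: Small Trees}\label{sec:examples}

\subsection{Three-leaf trees}\label{sec:three}

Consider two rooted trees with different cherries:
\begin{align*}
\alpha:&\quad(\alpha_1,\alpha_2,\alpha_3,\alpha_{12},\alpha_N)=(1,1,5,18,84),\\
\alpha':&\quad(\alpha'_1,\alpha'_2,\alpha'_3,\alpha'_{13},\alpha'_N)=(6,31,1,50,21).
\end{align*}
For $\mu=(1,2,4)$ and $\nu=(4,2,1)$, formula \eqref{E:rooted} gives
\[
\begin{array}{c|ccc}
&\varphi^{\one}&\varphi^\mu&\varphi^\nu\\ \hline
\alpha&(38,38,33)&(19,37,53)&(61,31,17)\\
\alpha'&(38,38,33)&(19,37,53)&(58,37,14)
\end{array}
\]
The first two values agree, and the third separates the trees.

\subsection{Four-leaf trees}

Suppose a cluster $C$ branches into $A$ and $B$. If we add $t|A|$ to $\alpha_A$, add $t|B|$ to $\alpha_B$ and subtract $t|C|$ from $\alpha_C$, the ordinary Shapley value does not change. Attach to this move the vector $\one_A/|A|-\one_B/|B|$. For the hierarchy with cherries $12$ and $34$, and the one with cherries $13$ and $24$, these vectors are
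\begin{gather*}
(1,-1,0,0),\quad(0,0,1,-1),\quad\tfrac12(1,1,-1,-1),\\
(1,0,-1,0),\quad(0,1,0,-1),\quad\tfrac12(1,-1,1,-1).
\end{gather*}
Each row is an orthogonal system.

\subsection{Notes on the examples}

The difference of two trees is a signed vector supported on the union of two hierarchies. We must show that no such vector, other than zero, is annihilated by all three values. The vectors annihilated by the first value are combinations of moves like those above, so they are governed by two orthogonal systems. We shall see that two generic perturbations of the abundances detect every nonzero combination.

\section{The Null Space for Two Topologies}\label{sec:null}

In this section $K$ is $\R$ or a finite prime field; the finite fields will be needed for unrooted trees. Fix binary hierarchies $\C_1,\C_2$ on $N$, put $\C=\C_1\cup\C_2$, and fix $\lambda\in K^n$ with $\lambda(C)\ne0$ for all $C\in\C$. Let $x=(x_i)$ and $y=(y_i)$ be vectors of indeterminates, and let $F=K(x,y)$.

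We use the nondegenerate bilinear form $\langle f,g\rangle=\sum_i\lambda_if_ig_i$. If $\langle\psi,\psi\rangle\ne0$, the orthogonal projection onto $\psi$ is the map $f\mapsto\langle\psi,f\rangle\psi/\langle\psi,\psi\rangle$. Let $\Pi_C$ be the projection onto $\one_C$.

\begin{defn}
A \emph{branch point} $v$ of $\C_j$ is a decomposition of a cluster $C$ of $\C_j$ into two disjoint clusters $A,B$ of $\C_j$. Its \emph{move} and its \emph{Haar vector} are
\[
r_v=e_A+e_B-e_C\in K^{\C},\qquad
\psi_v=\frac{\one_A}{\lambda(A)}-\frac{\one_B}{\lambda(B)}\in K^n,
\]
where the $e$'s are unit vectors. Let $V_j$ be the set of branch points of $\C_j$, and let $V$ be the disjoint union of $V_1$ and $V_2$.
\end{defn}

We have $\langle\psi_v,\psi_v\rangle=\lambda(C)/(\lambda(A)\lambda(B))\neq0$, so the projection $\Pi_v$ onto $\psi_v$ is defined. Also $\langle\psi_v,\one\rangle=0$. Two Haar vectors of the same hierarchy are therefore orthogonal, because one of them is constant on the support of the other.

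\begin{lem}\label{lem:moves}
If $\beta\in F^{\C}$ satisfies $\sum_C\beta_C\one_C=0$, then $\sum_C\beta_C\Pi_C$ is an $F$-linear combination of the projections $\Pi_v$, $v\in V$.
\end{lem}

\begin{proof}
Every move satisfies the same equation as $\beta$. By subtracting multiples of moves, we can clear the entries of $\beta$ at the non-singleton clusters in order of decreasing size. What remains is supported on singletons and still satisfies the equation, so it is zero. Hence $\beta$ is a combination of moves. For a single move we have $\Pi_A+\Pi_B-\Pi_C=\Pi_v$, since $\{\one_A,\one_B\}$ and $\{\one_C,\psi_v\}$ are orthogonal bases of the same plane.
\end{proof}

The next lemma is the central step. In characteristic zero, inequality \eqref{E:circuit} in its proof follows from Bernstein's theorem on the Hadamard product of two linear spaces \cite{Bern22}; see also \cite{LoYe82,ADT25}. We give a direct argument that works over finite fields as well.

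\begin{lem}\label{lem:haar}
Let $H$ be an $F$-linear combination of the $\Pi_v$, $v\in V$. If $Hx=Hy=0$, then $H=0$.
\end{lem}

\begin{proof}
Write $Hf=\sum_vc_v\langle\psi_v,f\rangle\psi_v$ with $c_v\in F$. The linear forms $\xi_v=\langle\psi_v,x\rangle$ and $\zeta_v=\langle\psi_v,y\rangle$ are nonzero. The hypothesis says that $c$ is a linear relation among the vectors
\[
b_v=(\xi_v\psi_v,\ \zeta_v\psi_v)\in F^{2n}.
\]
The relations of minimal support span all relations, so we may assume that $c\ne0$ has minimal support $P$. Then the $b_v$ with $v\in P$ have rank $|P|-1$. Let $s$ be the rank of the $\psi_v$ with $v\in P$. We claim that
\begin{equation}\label{E:circuit}
|P|\ge2s.
\end{equation}

Put $\theta_v=\xi_v/\zeta_v$, and let $d$ be the transcendence degree of $K(\theta_v:v\in P)$ over $K$. With $\Lambda=\operatorname{diag}(\lambda)$, the gradient of $\theta_v$ with respect to $(x,y)$ is
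\[
\zeta_v^{-2}\,(\zeta_v\Lambda\psi_v,\ -\xi_v\Lambda\psi_v).
\]
Up to a nonzero scalar, this is the image of $b_v$ under a fixed invertible linear map. So the gradients have rank $|P|-1$. Functions with linearly independent gradients are algebraically independent. (Since $K$ is perfect, an algebraic relation of least degree has a nonzero partial derivative, and the chain rule then gives a linear relation.) Thus $d\ge|P|-1$.

For an upper bound, consider $Z=\{z\in K^P:\sum_vz_v\psi_v=0\}$, which has dimension $t=|P|-s$. The vectors $z=(c_v\xi_v)$ and $z'=(c_v\zeta_v)$ lie in the $F$-span of $Z$, have no zero entry, and satisfy $\theta_v=z_v/z'_v$. Expand both in a $K$-basis of $Z$, and divide the $2t$ coefficients by a nonzero one of them. This shows that all the $\theta_v$ lie in a field generated over $K$ by $2t-1$ elements. Hence $|P|-1\le d\le2(|P|-s)-1$, which gives \eqref{E:circuit}.

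The Haar vectors indexed by $P\cap V_1$ are orthogonal and non-isotropic, so there are at most $s$ of them. The same holds for $P\cap V_2$. By \eqref{E:circuit}, the two systems are orthogonal bases of the same $s$-dimensional space. Therefore
\[
\sum_{v\in P\cap V_1}\Pi_v-\sum_{v\in P\cap V_2}\Pi_v=0.
\]
Applied to $x$ and $y$, this identity gives a relation among the $b_v$ with support $P$. By minimality $c$ is a multiple of that relation, and so $H=0$.
\end{proof}

To return from operators to edge weights we use a known uniqueness property of trees with weights of arbitrary sign \cite{BaSt95,BoDr98}. We include its short proof.

\begin{lem}\label{lem:unique}
The operators $\Pi_C$, $C\in\C$, are linearly independent over $F$.
\end{lem}

\begin{proof}
We first show that a vector $\gamma$ supported on a hierarchy is determined by the function $U_\gamma(i,j)=\sum_{C\ni i,j}\gamma_C$, even when the hierarchy is unknown. This is clear for $n=1$. For $n\ge2$, the maximal proper subsets of $N$ in the support, together with the remaining singletons, partition $N$ into at least two blocks. On pairs from different blocks, $U_\gamma=\gamma_N$.

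For $t\in F$, let $\Gamma_t$ be the graph that joins distinct $i,j$ when $U_\gamma(i,j)\ne t$. If $t\ne\gamma_N$, then $\Gamma_t$ contains a spanning complete multipartite graph and is connected. If $t=\gamma_N$, its components are exactly the blocks. Indeed, a non-singleton block $C$ has $\gamma_C\ne0$, and $U_\gamma=\gamma_N+\gamma_C$ on a connected complete multipartite graph spanning $C$. So $U_\gamma$ determines $\gamma_N$ and the blocks. We subtract $\gamma_N$ and apply induction within each block.

Now suppose $\sum_C\beta_C\Pi_C=0$, and put $\gamma_C=\beta_C/\lambda(C)$. The $(i,j)$ entry of this operator is $\lambda_jU_\gamma(i,j)$, so $U_\gamma=0$. Write $\gamma=\gamma'-\gamma''$, with $\gamma'$ supported on $\C_1$ and $\gamma''$ on $\C_2\setminus\C_1$. Then $\gamma'=\gamma''$ by the first part. Their supports are disjoint, so both vanish.
\end{proof}

For a vector $\mu$, let $\G(\mu)$ be the $n\times|\C|$ matrix whose column $C$ is $\one_C/\mu(C)$. By \eqref{E:rooted}, $\varphi^\mu(\alpha)=\operatorname{diag}(\mu)\G(\mu)\alpha$ for $\alpha$ supported on $\C$. Let $\G(\lambda,\mu,\nu)$ be the matrix with $3n$ rows obtained by stacking $\G(\lambda)$, $\G(\mu)$ and $\G(\nu)$.

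\begin{prop}\label{prop:rank}
If $\mu$ and $\nu$ are vectors of indeterminates, the columns of $\G(\lambda,\mu,\nu)$ are linearly independent over $K(\mu,\nu)$.
\end{prop}

\begin{proof}
Substitute $\mu_i=\lambda_i(1+\varepsilon x_i)$ and $\nu_i=\lambda_i(1+\varepsilon y_i)$, with a new indeterminate $\varepsilon$. Replace the second and third blocks by $(\G(\lambda)-\G(\mu))/\varepsilon$ and $(\G(\lambda)-\G(\nu))/\varepsilon$. With $\bar x_C=\langle\one_C,x\rangle/\lambda(C)$, column $C$ of the new second block is
\[
\frac{\bar x_C\,\one_C}{\lambda(C)(1+\varepsilon\bar x_C)},
\]
and $\bar x_C\one_C=\Pi_Cx$. So we may set $\varepsilon=0$, and column $C$ of the whole matrix becomes
\[
\frac1{\lambda(C)}\,(\one_C,\ \Pi_Cx,\ \Pi_Cy).
\]
None of these steps increases the rank, so it suffices to show that these columns are independent over $F$.

A relation among them gives $\beta\in F^{\C}$ such that $\sum_C\beta_C\one_C=0$ and such that $H=\sum_C\beta_C\Pi_C$ annihilates $x$ and $y$. By Lemmas~\ref{lem:moves} and~\ref{lem:haar}, $H=0$. By Lemma~\ref{lem:unique}, $\beta=0$.
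\end{proof}

\section{Three Values Determine the Tree}

\begin{thm}\label{thm:three}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] Fix any abundance vector $\lambda$, for instance $\lambda=\one$. For almost every pair $(\mu,\nu)$, the values $\varphi^\lambda,\varphi^\mu,\varphi^\nu$ determine all rooted trees on $N$.
\item[(b)] For almost every triple $(\lambda,\mu,\nu)$, the values $\varphi^\lambda,\varphi^\mu,\varphi^\nu$ determine all unrooted trees on $N$.
\item[(c)] Fix a positive integer vector $\lambda$ whose sum is prime. For almost every pair $(\mu,\nu)$, these values determine all unrooted trees on $N$.
\end{enumerate}
\end{thm}

In (c) we may take $\lambda=\one$ when $n$ is prime. For any other $n$ it is enough to change the abundance of one species.

\begin{proof}
(a) Apply Proposition~\ref{prop:rank} with $K=\R$. For each of the finitely many pairs of binary hierarchies, some minor of $\G(\lambda,\mu,\nu)$ of order $|\C|$ is a nonzero rational function of $(\mu,\nu)$. Choose $(\mu,\nu)$ at which none of these functions vanishes. If two trees have the same three values, their difference is a null vector of one of these matrices, and hence is zero.

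(b) Regard unrooted trees as rooted trees on $N'$, and fix two binary hierarchies on $N'$. For $i\in N'$, formula \eqref{E:unrooted} gives
\[
\frac{\varphi_i^\lambda}{\lambda_i}-\frac{\varphi_n^\lambda}{\lambda_n}
=\sum_{i\in A\subseteq N'}\alpha_A\Bigl(\frac1{\lambda(A)}-\frac1{\lambda(N\setminus A)}\Bigr).
\]
Write the right side as $(\G'(\lambda)\alpha)_i$, and form the stacked matrix $\G'(\lambda,\mu,\nu)$. As in (a), it suffices to show that one of its minors of order $|\C|$ is a nonzero rational function. We may test this at points with negative coordinates.

If $\lambda(N)=0$, then $\lambda(N\setminus A)=-\lambda(A)$, and so
\begin{equation}\label{E:double}
\G'(\lambda)=2\,\G(\lambda|_{N'}).
\end{equation}
By Proposition~\ref{prop:rank} there are three positive vectors on $N'$ for which $\G$ has independent columns. Extend each to a vector on $N$ with sum zero. By \eqref{E:double}, $\G'$ has independent columns at this point.

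(c) Let $p=\lambda(N)$, an odd prime. For $\emptyset\ne S\subsetneq N$ we have $0<\lambda(S)<p$. We may therefore reduce $\G'(\lambda,\mu,\nu)$ modulo $p$ and substitute $\mu_n=-\mu(N')$ and $\nu_n=-\nu(N')$ without making any denominator vanish. All three vectors now have sum zero. By \eqref{E:double}, the result is twice the matrix of Proposition~\ref{prop:rank} for $N'$ and $K=\mathbb F_p$. So some minor of order $|\C|$ is nonzero after the reduction, and it was nonzero before.
\end{proof}

The proof shows that the map $\Phi=(\varphi^\lambda,\varphi^\mu,\varphi^\nu)$ is injective on each of finitely many linear spaces which together contain all differences of trees. Hence $\|\Phi(\alpha)-\Phi(\alpha')\|\ge\kappa\|\alpha-\alpha'\|$ for some $\kappa>0$ depending on the abundances. In particular, $\Phi$ embeds tree space in $\R^{3n}$.

\section{Trees with a Molecular Clock}

When edge weights measure time and all species are alive today, the tree is ultrametric. This knowledge can take the place of one value.

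\begin{thm}\label{thm:clock}
Let $n\ge2$. For almost every pair $(\mu,\nu)$, the values $\varphi^\mu,\varphi^\nu$ determine all ultrametric rooted trees on $N$.
\end{thm}

We prove this by letting one species become rare. The species must be chosen so that few clusters merge when it disappears. Write $A+z$ for $A\cup\{z\}$.

\begin{lem}\label{lem:remove}
Let $\C$ be the union of two hierarchies $\C_1,\C_2$ on $N$. There is a leaf $z$ such that at most two nonempty sets $A\subseteq N\setminus\{z\}$ satisfy $A\in\C$ and $A+z\in\C$.
\end{lem}

\begin{proof}
For each $z$ and $j$, at most one such $A$ has both $A$ and $A+z$ in $\C_j$. Indeed, if $A$ and $A'$ were two, then $A+z$ and $A'+z$ would be nested, say $A\subsetneq A'$, and $A+z$ would be incompatible with $A'$.

Call $A$ \emph{mixed} for $z$ if $A,A+z\in\C$ but neither hierarchy contains both. Mixed sets have at least two elements, since singletons belong to both hierarchies. It suffices to find a leaf with no mixed set.

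Suppose that every leaf has one. Choose $z$ and a mixed set $A$ for $z$ with $|A|$ as small as possible, say with $A\in\C_1$ and $A+z\in\C_2\setminus\C_1$. Take $i\in A$ and a mixed set $B$ for $i$, so that $|B|\ge|A|$.

If $B\in\C_1$ and $B+i\in\C_2$, then $B+i\supseteq A+z$. So $B$ contains $z$ and the nonempty set $A\setminus\{i\}$, but not $i$. This makes $B$ incompatible with $A$, a contradiction.

If $B\in\C_2$ and $B+i\in\C_1$, then $B+i\supseteq A$. So $B$ meets $A+z$ and misses $i$, whence $B\subseteq(A+z)\setminus\{i\}$. Comparing sizes gives $A+z=B+i\in\C_1$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
If two ultrametric trees have the same two values, their difference $\beta$ is supported on a union $\C$ of two hierarchies. Together with the difference $h$ of their heights, it satisfies
\begin{equation}\label{E:clock}
\sum_{C\ni i}\beta_C\Bigl(1,\frac1{\mu(C)},\frac1{\nu(C)}\Bigr)=(h,0,0)\qquad(i\in N).
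\end{equation}
We show by induction on $n$ that, for each $\C$, this linear system in $(\beta,h)$ has only the zero solution for almost every $(\mu,\nu)$. It is enough to find one such pair, since that exhibits a nonzero minor.

For $n=2$, the first coordinates give $\beta_1=\beta_2$, and the second give $\beta_i=-\beta_N\mu_i/\mu(N)$. So any pair with $\mu_1\ne\mu_2$ will do.

For $n\ge3$, take $z$ as in Lemma~\ref{lem:remove}, and let $\mathcal A$ be the family of at most two sets described there. Deleting $z$ from all clusters, and discarding the empty set, gives a union $\C'$ of two hierarchies on $N\setminus\{z\}$. Fix abundances on $N\setminus\{z\}$ that work for $\C'$, with all subset sums of $\mu$ distinct.

Put $\mu_z=\varepsilon/a$ and $\nu_z=\varepsilon/b$, with $a,b>0$ to be chosen, and substitute $\beta_{\{z\}}=\varepsilon\sigma$. The coefficients of \eqref{E:clock} now extend continuously to $\varepsilon=0$. At $\varepsilon=0$, the equations for $i\ne z$ form the system for $\C'$ in the unknowns $h$ and $\beta_A+\beta_{A+z}$, where absent entries are read as zero. All these unknowns vanish. Thus $\beta_A=\beta_{A+z}=0$ for nonempty $A\notin\mathcal A$, and the equation for $z$ becomes
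\[
\sigma\,(0,a,b)+\sum_{A\in\mathcal A}\beta_{A+z}\Bigl(1,\frac1{\mu(A)},\frac1{\nu(A)}\Bigr)=0.
\]
The vectors in the sum are distinct, have first coordinate $1$, and number at most two. We can choose $a,b$ so that they and $(0,a,b)$ are linearly independent. Then the system at $\varepsilon=0$ has only the zero solution, and the same holds for all small $\varepsilon>0$.
\end{proof}

\section{Fewer Indices Do Not Suffice}

A binary unrooted tree has only $2n-3$ edge weights, so one might hope that two well-designed numbers per species would be enough. The branching of tree space rules this out, even for indices that are neither linear nor symmetric.

\begin{thm}\label{thm:lower}
Let $n\ge3$, and let $\Psi$ be a continuous injective map into $\R^m$ from one of the following spaces, unresolved trees included.
\begin{enumerate}
\item[(a)] For unrooted trees on $N$, we have $m\ge3n-6$.
\item[(b)] For rooted trees on $N$, even without stems, we have $m\ge3n-4$.
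\item[(c)] For ultrametric trees on $N$, even without stems, we have $m\ge2n-3$.
\end{enumerate}
\end{thm}

Thus two continuous indices cannot determine all unrooted trees when $n\ge7$, or all rooted trees when $n\ge5$. One cannot determine all ultrametric trees when $n\ge4$. The proof finds a product of tripods in tree space and applies the classical argument of van Kampen and Flores; see \cite{Mato03}.

\begin{proof}
Let $W$ be the plane of vectors in $\R^3$ with sum zero. For $z\in W$ and $j=1,2,3$, put
\[
t_j(z)=\max\bigl(0,\ z_j-\max_{k\ne j}z_k\bigr).
\]
At most one $t_j(z)$ is positive. If $t(z)=t(-z)$, then both are zero, since no coordinate is both a strict maximum and a strict minimum. In that case the largest and the smallest coordinate of $z$ are each repeated, so $z=0$.

Let $I=\{4,\dots,n\}$ and $\mathbf z=(z^i)_{i\in I}\in W^{n-3}$. For $j\in\{1,2,3\}$ and nonempty $S\subseteq I$, give the split with side $S+j$ the weight
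\[
\max\Bigl(0,\ \min_{i\in S}t_j(z^i)-\max_{i\in I\setminus S}t_j(z^i)\Bigr),
\]
where an empty maximum is $0$. (Geometrically, leaf $i$ is attached to leg $j$ of a tripod at distance $t_j(z^i)$ from the center.) The sides $S+j$ of positive weight are nested for equal $j$ and disjoint for different $j$. So these are the internal edge weights of a tree, and they depend continuously on $\mathbf z$. Summing the weights over $S\ni i$ recovers $t_j(z^i)$. Hence $\mathbf z$ and $-\mathbf z$ give different internal weights unless $\mathbf z=0$.

For (a), take $(\mathbf z,s)$ on the unit sphere of $W^{n-3}\times\R^n\cong\R^{3n-6}$, and give leaf $i$ the weight $2+s_i$. Antipodal points give different trees. The Borsuk--Ulam theorem says that a continuous map from the unit sphere of $\R^d$ to $\R^m$ with $m<d$ identifies two antipodal points. So $m\ge3n-6$.

For (b), treat the root as an extra leaf whose edge has weight zero. The same argument applies to $W^{n-2}\times\R^n$.

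For (c), use the sphere in $W^{n-2}\times\R$, and choose the leaf weights so that the height is $R+s$. For a large constant $R$ they are all positive, and again antipodal points give different trees.
\end{proof}

\section{Reconstruction from Approximate Values}

Theorem~\ref{thm:three} does not say how to find the tree, or how accurately its values must be known. We now answer both questions for abundances drawn at random, independently of the tree.

\begin{thm}\label{thm:alg}
Given $w>0$ and $0<\delta<1$, put $Q=\lceil2n^2/\delta\rceil$ and $\tau=w/(Q^2n^6)$. There is an algorithm using $O(n^2)$ arithmetic operations with the following property.

Fix a rooted tree on $N$, not necessarily binary, whose internal edges all have weight at least $w$. Draw the entries of $\mu$ and $\nu$ independently and uniformly from $\{1+1/Q,\,1+2/Q,\dots,2\}$. With probability at least $1-\delta$, given $\mu$, $\nu$ and any estimates of $\varphi^{\one},\varphi^\mu,\varphi^\nu$ with entrywise error at most $\eta<\tau/24$, the algorithm returns the exact set of internal edges, and all edge weights to within $3Qn^4\eta$.
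\end{thm}

The algorithm treats a group of species as a single species whose abundances and values are the sums over the group. For nonempty $A\subseteq N$ define
\[
g(A)=\Bigl(\frac1{|A|},\frac1{\mu(A)},\frac1{\nu(A)}\Bigr),\qquad
q(A)=\Bigl(\frac{\varphi^{\one}(A)}{|A|},\frac{\varphi^\mu(A)}{\mu(A)},\frac{\varphi^\nu(A)}{\nu(A)}\Bigr),
\]
where $\varphi(A)=\sum_{i\in A}\varphi_i$. For disjoint $A$ and $B$ define
\[
\Delta(A,B)=\det\bigl[\,g(A),\ g(B),\ q(A)-q(B)\,\bigr].
\]
We join two groups when this determinant is nearly zero.

\begin{ex}
Take the tree $\alpha$ and the abundances of Section~\ref{sec:three}. Then $g(1)=(1,1,\frac14)$, $g(2)=(1,\frac12,\frac12)$, and
\[
q(1)-q(2)=(0,\tfrac12,-\tfrac14)=1\cdot g(1)-1\cdot g(2).
\]
So $\Delta(1,2)=0$, which reveals the cherry. The two coefficients are the leaf weights $\alpha_1=\alpha_2=1$. In contrast, $\Delta(1,3)=27/16$.
\end{ex}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
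Call a nonempty set \emph{admissible} if it is compatible with every cluster in the support of $\alpha$. For such a set $A$, put $L_A=\sum_{C\subseteq A}\alpha_C$. Summing \eqref{E:rooted} over $A$ gives
\[
q(A)=L_A\,g(A)+\sum_{C\supsetneq A}\alpha_C\,g(C).
\]
For disjoint admissible sets $A,B$ it follows that
\begin{equation}\label{E:difference}
q(A)-q(B)=L_Ag(A)-L_Bg(B)+\sum_{C\in\mathcal P_A}\alpha_Cg(C)-\sum_{C\in\mathcal P_B}\alpha_Cg(C).
\end{equation}
Here $\mathcal P_A$ consists of the support clusters that strictly contain $A$ and miss $B$, and $\mathcal P_B$ is defined symmetrically. The set $A\cup B$ is admissible exactly when both families are empty. In that case $\Delta(A,B)=0$.

\emph{A single test.} Fix disjoint admissible $A,B$. The determinant of the first two coordinates of $g(A)$ and $g(B)$ is
\[
D=\frac{|B|\mu(A)-|A|\mu(B)}{|A||B|\,\mu(A)\mu(B)}.
\]
Its numerator is an integer multiple of $1/Q$, and vanishes with probability at most $1/Q$. Its denominator is at most $n^4/4$. So with probability at least $1-1/Q$,
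\begin{equation}\label{E:D}
|D|\ge\frac4{Qn^4}.
\end{equation}

Suppose that \eqref{E:D} holds and that $A\cup B$ is not admissible. By symmetry we may assume there is a cluster $C_0\in\mathcal P_A$. It is internal, so $\alpha_{C_0}\ge w$. Choose $z\in C_0\setminus A$. Then $z$ lies outside $A$ and $B$. It also lies outside every member of $\mathcal P_B$, since such a member and $C_0$ are not nested. Condition on all the abundances except $\nu_z$. By \eqref{E:difference},
\[
\Delta(A,B)=\text{constant}+D\sum_{C\in\mathcal P_A,\ z\in C}\frac{\alpha_C}{\nu(C)}.
\]
This is monotone in $\nu_z$. Between consecutive values of $\nu_z$ it changes by at least $|D|w/(4n^2Q)\ge\tau$. So at most one of the $Q$ values gives $|\Delta(A,B)|<\tau/2$.

Call the pair \emph{good} if \eqref{E:D} holds and, in case $A\cup B$ is not admissible, $|\Delta(A,B)|\ge\tau/2$. We have shown that each fixed pair is good with probability at least $1-2/Q$.

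All abundances are at least $1$. Hence each coordinate of $q(A)-q(B)$ is known to within $2\eta$, and its cofactor in $\Delta$ has absolute value at most $1$. The computed determinant $\widehat\Delta$ therefore has error at most $6\eta<\tau/4$. For a good pair, $|\widehat\Delta|<\tau/4$ if and only if $A\cup B$ is admissible.

\emph{The algorithm.} Start with the partition of $N$ into singletons. Test each pair of blocks when it first appears, in a fixed order, and put it in a queue if $|\widehat\Delta|<\tau/4$. Repeatedly take the first queued pair whose blocks both still exist, and merge them. Store the sums of abundances and of values for each block. At most $(n-1)^2$ pairs are tested, so the cost is $O(n^2)$.

Consider the ideal run, in which a pair is queued exactly when its union is admissible. All its blocks are admissible, and it continues until one block remains. To see the latter, extend the current blocks and the support of $\alpha$ to a binary hierarchy. A minimal cluster of that hierarchy not contained in a block is a union of two blocks, and it is admissible.

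The ideal run depends only on the tree. So with probability at least $1-2n^2/Q\ge1-\delta$, all the pairs it tests are good. The actual run then coincides with it, whatever the errors in the estimates. The blocks formed make up a binary hierarchy of admissible sets. By maximality, this hierarchy contains the support of $\alpha$.

\emph{The weights.} When $A$ and $B$ are merged, \eqref{E:difference} reads $q(A)-q(B)=L_Ag(A)-L_Bg(B)$. Cramer's rule on the first two coordinates gives $L_A$ and $L_B$ to within $4\eta/|D|\le Qn^4\eta$. Also $L_N=\varphi^{\one}(N)$ is known to within $n\eta$. Since
\[
\alpha_{\{i\}}=L_{\{i\}},\qquad \alpha_{A\cup B}=L_{A\cup B}-L_A-L_B,
\]
every weight is found to within $3Qn^4\eta<w/2$. Discarding the internal clusters with estimated weight below $w/2$ leaves exactly the internal edges of the tree.
\end{proof}

We add two remarks. First, if $1/\delta$ and the ratio of the total weight to $w$ are polynomial in $n$, then $O(\log n)$ bits of each value suffice. This order is optimal, because there are $2^{\Theta(n\log n)}$ topologies.

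Second, the algorithm also handles an unrooted tree of total weight at most $L$. Choose the abundances on $N'$ as above, and give species $n$ a large abundance $M$ in all three vectors. By \eqref{E:rooted} and \eqref{E:unrooted}, the values of the species in $N'$ differ by at most $2L/M$ from their values in the corresponding rooted tree on $N'$. For $M\ge96L/\tau$ this uses at most half of the permitted error.

\section{Conclusion}

One Shapley value does not determine a phylogenetic tree, but three weighted Shapley values with generic abundances determine every tree, and two determine every ultrametric tree. For $n\ge7$, no smaller number of continuous indices can do the same. With random abundances, a fixed tree can be found quickly from approximations to three of its values.

Our proofs leave the following questions open.

\begin{itemize}
\item For unrooted trees with a composite number of leaves, can the ordinary Shapley value be one of the three? Primality enters only through the reduction in Theorem~\ref{thm:three}(c).
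\item For ultrametric trees, can the ordinary value be one of the two?
\item Is there one choice of three abundance vectors for which all trees can be reconstructed in polynomial time? In Theorem~\ref{thm:alg}, the abundances that fail may depend on the tree.
\item Can weighted Shapley values be estimated directly from sequence or trait data, with the accuracy that reconstruction requires?
\end{itemize}

\end{document}
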